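# A Jury Theorem for Correlated LLM Annotators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the votes of many correlated annotators reveal an item's true label. In the correlated Dawid-Skene model, each vote is the sign of a Gaussian latent utility. The utilities reveal the label exactly when the squared Mahalanobis distance $D$ between the classes diverges. We show that whether the votes do so depends on a lower bound $\lambda$ for the eigenvalues of the correlation matrix, with a sharp threshold at one half. If $\lambda>1/2$, the worst-case error of the optimal rule is $D^{-\lambda/(1-\lambda)+o(1)}$, uniformly in the number of raters. If $\lambda\le1/2$, the utilities can determine the label while the votes do barely better than a coin. With $K$ raters, the signal needed to exclude this is $K^{1-2\lambda+o(1)}$, and we find the exact error exponent beyond that point. Finally, we show that the classical $2/\pi$ efficiency of a sign extends to correlated Gaussians, with a dimension-free constant, if and only if $\lambda>1/2$.

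## 1 Introduction

Researchers who annotate text with large language models (LLMs) often pool several of them. The usual justification is Condorcet's jury theorem, which assumes independent errors. But LLM errors are correlated [8], and a large panel may contain few effective votes [10].

Bouyamourn and Spirling [3] respond by adding a correlation matrix to the model of Dawid and Skene [6], in the tradition of probit latent class analysis [18]. Each rater has a Gaussian latent utility and votes according to its sign. They give conditions under which the parameters can be learned from many items. Their jury theorem, however, covers only independent raters.

This leaves a question about the model itself. Suppose that the parameters are known, and that the raters' utilities jointly determine the label. *Do their votes determine it too?*

Under independence, and with accuracies bounded away from zero and one, they do. Kakutani's theorem [7] gives the criterion, and Berend and Kontorovich [2] give finite-sample bounds for the optimal rule. An unbiased sign also retains a fraction $2/\pi$ of a Gaussian observation's Fisher information [e.g. 9].

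Less is known under dependence. Jury theorems for correlated voters typically study majority-type rules under restrictions on the average correlation [11, 13]. Willett et al. [20] study optimal quantizers for two correlated Gaussian sensors. The closest work on LLMs is by Balasubramanian et al. [1], who show that rules assuming independence can remain suboptimal on large Ising and latent factor panels. The closest general tool is the moment bound on Fisher information of Stein et al. [17]. To our knowledge, no earlier result compares votes with utilities uniformly over correlation matrices and panel sizes.

We give such a comparison. The votes inherit the jury theorem when more than half of each rater's noise is private. At one half or below, they can lose essentially everything the raters know. We also determine the worst-case error exponents on both sides of this threshold.

The positive result requires nonlinear aggregation: it covers panels on which every weighted majority vote fails. We therefore study the curvature of the likelihood directly, using the Brascamp-Lieb inequality [4].

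Appendix A contains the proofs, and Appendix B treats ordinal ratings.

## 2 Problem Setup: Voting as a loss of information

A *panel* consists of $K$ raters, mean vectors $\mu_0,\mu_1\in\mathbb R^K$, and a positive definite correlation matrix $R$. An item has label $c\in\{0,1\}$. Its utilities and votes are

$$z\mid c\sim\mathcal N(\mu_c,R),\qquad y_j=\mathbf 1[z_j>0].$$

Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Rater $j$ has sensitivity $\Phi(\mu_{1,j})$ and specificity $\Phi(-\mu_{0,j})$.

We take the two labels to be equally likely. Any other fixed prevalence changes the optimal error by a bounded factor. Let $P_c(y)$ be the probability of vote pattern $y$ in class $c$. At the true parameters, the classifier of [3] is the Bayes rule, and its error is

$$\mathsf{Err}=\tfrac12\sum_y\min\{P_0(y),P_1(y)\}.$$

### 2.1 The signal in the utilities

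Put $\Delta=\mu_1-\mu_0$, and define the *signal* of the panel by

$$D=\Delta^\top R^{-1}\Delta .$$

An analyst who observed $z$ would have error $\Phi(-\sqrt D/2)$. The votes are a function of $z$, so

$$\mathsf{Err}\ge\Phi(-\sqrt D/2).\tag{1}$$

For identical raters with common correlation $\rho$, the signal is proportional to the familiar effective panel size $K/(1+(K-1)\rho)$. For heterogeneous raters it can be much larger, because contrasts between raters cancel their shared noise.

### 2.2 Assumptions on the panel

Fix $\lambda\in(0,1)$ and $M>0$.

**Assumption 1** (Private noise). *Every eigenvalue of $R$ is at least $\lambda$.*

Equivalently, a fraction $\lambda$ of each rater's noise variance is independent of everything else. The remainder can have any correlation structure. We write

$$\kappa=\frac{\lambda}{1-\lambda}$$

for the ratio of private to shared variance.

**Assumption 2** (Bounded accuracies). *$|\mu_{c,j}|\le M$ for every $c$ and $j$.*

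This keeps the accuracies away from zero and one. Raters may be biased or worse than chance.

## 3 The Jury Theorem

### 3.1 When the votes reveal the label

**Theorem 1** (Jury theorem, informal statement). *Add raters one at a time, subject to Assumptions 1 and 2.*

*(i) If $\lambda>1/2$, the error tends to zero if and only if the signal tends to infinity.*

*(ii) If $\lambda\le1/2$, the signal can tend to infinity while the error stays arbitrarily close to $1/2$.*

The formal statement is in Appendix A.5. Part (i) extends the Cameron-Martin dichotomy [5] from Gaussian sequences to their signs. The two laws of the infinite vote sequence are equivalent if the signal is bounded, and mutually singular otherwise.

### 3.2 Error rates

Let $\mathcal E(D)$ be the supremum of $\mathsf{Err}$ over panels that satisfy both assumptions and have signal at least $D$. Let $\mathcal E(D,K)$ be the same supremum over panels with at most $K$ raters.

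**Theorem 2** (Worst-case error).

*(i) If $\lambda>1/2$, then $\mathcal E(D)=D^{-\kappa+o(1)}$ as $D\to\infty$.*

*(ii) If $\lambda\le1/2$, then $\mathcal E(D)=1/2$ for every $D>0$.*

*(iii) Let $\lambda\le1/2$ and $0<d<1$, and let $K\to\infty$. If $d<1-2\lambda$, then $\mathcal E(K^d,K)\to1/2$. If $d\ge1-2\lambda$, then*

$$\mathcal E(K^d,K)=K^{-\frac{d-(1-2\lambda)}{2(1-\lambda)}+o(1)}.$$

The transition is discontinuous. Just above the threshold, the worst-case error falls faster than $1/D$. At the threshold, it does not fall at all.

### 3.3 The efficiency of a vote

Let $\mathcal J_R$ be the Fisher information matrix of the votes for the mean of $z$, evaluated at mean zero. The corresponding matrix for the utilities is $R^{-1}$. Define the worst-case efficiency

$$e(\lambda)=\inf\frac{\Delta^\top\mathcal J_R\Delta}{\Delta^\top R^{-1}\Delta},$$

where the infimum is over all $K$, all $\Delta\ne0$, and all $R$ satisfying Assumption 1. Put $v(2/3)=2$, and otherwise

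$$v(\lambda)=\begin{cases}\sqrt{\dfrac{\lambda}{3\lambda-2}}\;\arccos\dfrac{1-\lambda}{2\lambda-1},&2/3<\lambda<1,\\[3mm]\sqrt{\dfrac{\lambda}{2-3\lambda}}\;\operatorname{arccosh}\dfrac{1-\lambda}{2\lambda-1},&1/2<\lambda<2/3.\end{cases}$$

**Theorem 3** (The $2/\pi$ law under dependence). *If $\lambda\le1/2$, then $e(\lambda)=0$. If $\lambda>1/2$, then, for an absolute constant $C$,*

$$v(\lambda)\le\frac1{e(\lambda)}\le v(\lambda)+C(1-\lambda)^2 .$$

*In particular, $e(\lambda)\to2/\pi$ as $\lambda\uparrow1$, and $e(\lambda)\sim1/\log\frac1{2\lambda-1}$ as $\lambda\downarrow1/2$.*

We do not determine whether $1/e(\lambda)$ equals $v(\lambda)$ exactly.

### 3.4 Why the threshold is one half

Our lower bounds on the error use the following construction.

**Family panels.** There are $m\ge2$ families with $n$ raters each, so $K=mn$. Draw independent standard normals $\zeta_1,\dots,\zeta_m$, and set

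$$G_k=\sigma(\zeta_k-\bar\zeta),\qquad\sigma^2=\frac{m}{\kappa(m-1)}.$$

Each $G_k$ has variance $1/\kappa$, and the $G_k$ sum to zero. Rater $j$ in family $k$ has utility

$$z_j=\sqrt\lambda\,(c\theta+G_k+\xi_j),$$

where the $\xi_j$ are independent standard normals and $0<\theta\le M/\sqrt\lambda$. Both assumptions hold. The shared noise cancels when the utilities are summed, so $R\mathbf 1=\lambda\mathbf 1$ and $D=K\theta^2$.

**Intuition.** To cancel the shared noise using votes, the analyst must measure the position of *every* family. A family far from zero votes almost unanimously, and its position is hard to measure. One vote carries information

$$\iota(x)=\frac{\phi(x)^2}{\Phi(x)\Phi(-x)}$$

about a position $x$. The measurement variance is proportional to $1/\iota(x)$, which grows like $e^{x^2/2}/|x|$. Positions have density proportional to $e^{-\kappa x^2/2}$. The average measurement variance is therefore finite exactly when $\kappa>1$, that is, when $\lambda>1/2$.

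The upper bounds in Theorem 2 show that no other correlation structure produces a worse exponent.

## 4 Consequences for Aggregation

**A few strong factors are harmless.** The correlation matrices in the three simulations of [3] have smallest eigenvalues $0.7$, $0.4$ and $0.3$, so they lie on both sides of the threshold. But each has only one shared factor. The next result covers larger panels of this kind.

**Proposition 1** (Finitely many strong factors). *Fix an integer $r$ and $\eta<1$. Consider panels satisfying Assumption 2 with $R=\Lambda+R_0+R_1$. Here $\Lambda$ is diagonal with entries at least $\lambda$, the matrices $R_0$ and $R_1$ are positive semidefinite, $\operatorname{rank}R_0\le r$, and $(R_1)_{jj}\le\eta\Lambda_{jj}$. Then $\mathsf{Err}\to0$ as $D\to\infty$, uniformly over these panels.*

**Reweighting the raters is not enough.** A weighted majority rule has the form $\mathbf 1[\sum_j\omega_jy_j>b]$, with arbitrary real weights and threshold. This includes the independent Dawid-Skene classifier, however it is fitted.

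**Proposition 2** (Failure of all weighted votes). *For any $\lambda\in(0,1)$, take the family panel with $m=3$ and $\theta=n^{-1/4}$. As $n\to\infty$, $\mathsf{Err}\to0$, while the error of the best weighted majority rule tends to $1/2$.*

This contrasts with Ising models, where the Bayes rule is a weighted vote whenever the two classes share their couplings [1].

The same panel shows why Theorem 3 does not follow from the covariance of the votes. Applied to the votes, the moment bound [17] and the arcsine law [19] give $\mathcal J_R\succeq(\arcsin R)^{-1}$, with the arcsine taken entrywise. Here every row of $\arcsin R$ sums to

$$n\left[\arcsin(1-\lambda)-2\arcsin\tfrac{1-\lambda}2\right]+O(1),$$

and the bracket is positive. The resulting lower bound on $\mathbf 1^\top\mathcal J_R\mathbf 1$ stays bounded. For $\lambda>1/2$, Theorem 3 shows that the true value grows linearly in $K$.

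**Finer scales do not remove the threshold.** Appendix B shows that the exponents are the same for ordinal ratings, such as the seven-point scale used in [3]. They are also the same when all correlations are positive and all raters have nearly the same prescribed accuracy.

## 5 Conclusion

In the correlated Dawid-Skene model, the Mahalanobis signal characterizes successful aggregation when private noise exceeds shared noise. Otherwise, a panel of $K$ raters can need a signal of order $K^{1-2\lambda}$ before its votes become informative. These are worst-case results at known parameters, and the panels that attain them have carefully balanced correlations. How closely real LLM panels approach them is an empirical question.

## A Proofs

Put $B=M/\sqrt\lambda$, $\delta=\Delta/\sqrt\lambda$ and $\Sigma=R/\lambda-I$. The matrix $\Sigma$ is positive semidefinite with diagonal entries $1/\kappa$. For $t\in[0,1]$, let $P_t$ and $E_t$ refer to the model

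$$z/\sqrt\lambda=x+\xi,\qquad x\sim\mathcal N(\mu_0/\sqrt\lambda+t\delta,\ \Sigma),\qquad\xi\sim\mathcal N(0,I),$$

with $x$ and $\xi$ independent. The endpoints $t=0,1$ are the two classes. Given $x$, the votes are independent, with likelihood $\prod_j\Phi(\tilde y_jx_j)$, where $\tilde y_j=2y_j-1$.

Let

$$w(u)=-(\log\Phi)''(u)=\frac{\phi(u)}{\Phi(u)}\left(u+\frac{\phi(u)}{\Phi(u)}\right).$$

The quantity $1-w(u)$ is the variance of a standard normal conditioned to lie below $u$. We use the standard facts that $0<w<1$ and that $w(u)\to1$ as $u\to-\infty$. Since also $w(u)\ge\phi(u)$ for $u\ge1$, we have $1/w(u)\le Ce^{u^2/2}$ for all $u$.

Set $W_j=w(\tilde y_jx_j)$ and $U_j=1/W_j$, and let $W$ and $U$ be the corresponding diagonal matrices. Each $x_j$ has variance $1/\kappa$ and mean in $[-B,B]$. Therefore

$$E_t[U_j^q]\le C\qquad\text{for }0<q<\kappa,\tag{2}$$

where $C$ depends only on $\lambda$, $M$ and $q$.

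Define

$$Q=\delta^\top(\Sigma+U)^{-1}\delta=\max_b\left\{2b^\top\delta-b^\top(\Sigma+U)b\right\}=\max_{b\ne0}\frac{(b^\top\delta)^2}{b^\top(\Sigma+U)b}.\tag{3}$$

Finally, let $a=(\Sigma+I)^{-1}\delta$, so that $D=a^\top\delta=a^\top\Sigma a+\|a\|^2$. Taking $b=a$ in (3) and using $U_j\ge1$ gives

$$Q\ge D/\bar U,\qquad\text{where }\ \bar U=\sum_j\frac{a_j^2}{\|a\|^2}U_j.\tag{4}$$

### A.1 From curvature to classification error

The two lemmas in this section, like (3) and (4), hold for any positive semidefinite $\Sigma$. Write $L_y(t)=\log P_t(y)$.

**Lemma 1** (Curvature). *For every $y$ and $t$, $-L_y''(t)\ge E_t[Q\mid y]$.*

*Proof.* This specializes the argument of Brascamp and Lieb for marginals of log-concave functions. Their inequality [4, Theorem 4.1] concerns a density proportional to $e^{-V}$, where $V$ is twice continuously differentiable with positive definite Hessian. It states that

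$$\operatorname{Var}(f)\le E[\nabla f^\top(\nabla^2V)^{-1}\nabla f]$$

for every continuously differentiable $f$ of finite variance.

Write $x=\mu_0/\sqrt\lambda+t\delta+F\zeta$, with $F=\Sigma^{1/2}$ and $\zeta$ standard normal. Given $y$, the vector $\zeta$ has density proportional to $e^{-V}$, where

$$V(\zeta,t)=\tfrac12\|\zeta\|^2-\sum_j\log\Phi(\tilde y_jx_j).$$

We have $\partial_t^2V=\delta^\top W\delta$, $\nabla_\zeta\partial_tV=FW\delta$ and $\nabla_\zeta^2V=I+FWF$. The derivative $\partial_tV$ grows at most linearly in $\zeta$, so we may differentiate under the integral:

$$\begin{aligned}
-L_y''(t)&=E_t[\partial_t^2V\mid y]-\operatorname{Var}_t(\partial_tV\mid y)\\
&\ge E_t\left[\delta^\top\big(W-WF(I+FWF)^{-1}FW\big)\delta\mid y\right]&&\text{[Brascamp-Lieb]}\\
&=E_t[Q\mid y].&&\text{[Woodbury identity]}\quad\square
\end{aligned}$$

**Lemma 2** (Error bound). *For every $A>0$,*

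$$2\,\mathsf{Err}\le e^{-A/64}+4\sup_{t\in[0,1]}P_t(Q\le A).$$

*Proof.* Write $p$ for the supremum, and $g(y)=\min\{P_0(y),P_1(y)\}$. By Lemma 1, $L_y$ is concave, so $g(y)\le P_t(y)$ for all $t\in[0,1]$.

Let $\mathcal T_y=\{t\in[0,1]:-L_y''(t)\le A/2\}$, and let $|\mathcal T_y|$ be its Lebesgue measure. If $t\in\mathcal T_y$, then Lemma 1 and Markov's inequality give $P_t(Q\le A\mid y)\ge1/2$. Hence

$$\sum_yg(y)|\mathcal T_y|\le\int_0^1\sum_yP_t(y)\,\mathbf 1[t\in\mathcal T_y]\,dt\le2p.$$

The patterns with $|\mathcal T_y|>1/2$ thus contribute at most $4p$ to $\sum_yg(y)$.

For every other pattern, the curvature exceeds $A/2$ on a set of measure at least $1/2$. The integral of $\frac12\min(t,1-t)$ over such a set is at least $1/32$. Therefore

$$L_y(\tfrac12)-\frac{L_y(0)+L_y(1)}2=\int_0^1\tfrac12\min(t,1-t)\,\big(-L_y''(t)\big)\,dt\ge\frac A{64}.$$

These patterns satisfy $g(y)\le e^{-A/64}P_{1/2}(y)$, so they contribute at most $e^{-A/64}$. $\square$

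### A.2 The lower tail of the curvature

**Lemma 3.** *Let $0<q<\kappa$. The following bounds hold uniformly in $t$, with $C$ depending only on $\lambda$, $M$ and $q$.*

*(a) If $q\ge1$, then $P_t(Q\le A)\le C(A/D)^q$.*

*(b) If $q<1$ and $\max\{4B,\,13+8/\kappa\}\le A\le\sqrt D$, then*

$$P_t(Q\le A)\le CA^2\,\frac{(KD)^{(1-q)/2}}{D}.$$

*Proof.* **Part (a).** Jensen's inequality and (2) give $E_t[\bar U^q]\le C$. Apply (4) and Markov's inequality.

**Part (b).** We discard the raters whose curvature is very small. Put $T=\sqrt{KD}$ and $b_j=a_j\mathbf 1[U_j\le T]$. Define

$$Z_1=\sum_j|a_j|\,\mathbf 1[U_j>T],\qquad Z_2=\sum_jb_j^2U_j.$$

We have $\|a\|^2\le D$, and hence $\sum_j|a_j|\le T$. By (2),

$$E_tZ_1\le CT^{1-q},\qquad E_tZ_2\le CDT^{1-q}.$$

Outside an event of probability at most $CA^2T^{1-q}/D$, both $Z_1\le D/A$ and $Z_2\le D^2/A^2$ hold. In that case:

$$\begin{aligned}
b^\top\delta&\ge D-2BZ_1\ge D/2,&&[\,|\delta_j|\le2B\,]\\
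b^\top\Sigma b&\le2a^\top\Sigma a+2(a-b)^\top\Sigma(a-b)\\
&\le2D+2Z_1^2/\kappa&&[\,|\Sigma_{jj'}|\le1/\kappa\,]\\
&\le(2+2/\kappa)D^2/A^2.&&[\,A^2\le D\,]
\end{aligned}$$

Equation (3) now gives $Q\ge A^2/(12+8/\kappa)>A$. $\square$

### A.3 Two bounds for family panels

In this section, $x\in\mathbb R^m$ is the vector of family positions, and $p(y\mid x)$ is the likelihood of the votes given $x$.

**Lemma 4** (A unanimous family hides the label). *Take a family panel with $mn\le K$ and $\theta=h/m$, where $0<h\le B$. Put $H=(\log K)^{3/4}$. As $n\to\infty$,*

$$2\,\mathsf{Err}\ge(1-o(1))\,e^{-\kappa h(H+h/2)}\left[1-\exp\left(-mn^{-\kappa+o(1)}\right)-Ke^{-\kappa H^2/2}\right].\tag{5}$$

*Proof.* In class $c$, the vector $x$ lies on the hyperplane $\sum_kx_k=ch$. Its density $f_c$ there is proportional to $\exp(-\|x-c\theta\mathbf 1\|^2/(2\sigma^2))$, with the same normalizing constant in both classes.

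For $x$ on the first hyperplane, let $k(x)$ index its largest coordinate, which is almost surely unique. Let $\tau(x)$ add $h$ to that coordinate. The same coordinate remains the largest, so $\tau$ is injective. It is a piecewise translation into the second hyperplane, so it preserves volume. Moreover,

$$\|\tau(x)-\theta\mathbf 1\|^2=\|x\|^2+2hx_{\max}+h^2(1-1/m).$$

Since $x_{\max}\ge0$ and $\sigma^{-2}\le\kappa$, it follows that

$$f_1(\tau(x))\ge\varrho(x)f_0(x),\qquad\text{where }\ \varrho(x)=e^{-\kappa h(x_{\max}+h/2)}\le1.$$

If every member of family $k(x)$ votes one in pattern $y$, then $p(y\mid\tau(x))\ge p(y\mid x)$. Both $P_0(y)$ and $P_1(y)$ are therefore at least

$$\int f_0(x)\,\varrho(x)\,p(y\mid x)\,\mathbf 1[\text{all of family }k(x)\text{ votes one in }y]\,dx.$$

Summing over $y$ gives

$$2\,\mathsf{Err}\ge E\left[\varrho(G)\,\Phi(G_{\max})^n\right].$$

Restrict this expectation to $T\le G_{\max}\le H$, where $T=\sqrt{2\log n}$. We have $\Phi(T)^n\to1$, and a union bound gives $P(G_{\max}>H)\le Ke^{-\kappa H^2/2}$.

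Slepian's inequality [16] states that, for a centered Gaussian vector with fixed variances, $P(\max_kG_k\le T)$ is nondecreasing in the covariances. The $G_k$ are negatively correlated, so

$$P(G_{\max}\le T)\le\Phi(\sqrt\kappa\,T)^m\le\exp\left(-mn^{-\kappa+o(1)}\right).$$

These estimates give (5). $\square$

For the next lemma, let $X\sim\mathcal N(0,1/\kappa)$ and $v_*=E[1/\iota(X)]$. Since $1/\iota(x)\sim1/(|x|\phi(x))$ as $|x|\to\infty$, we have $v_*=\infty$ exactly when $\kappa\le1$.

**Lemma 5** (Information in a family panel). *Let $\mathcal J_{m,n}(\theta)$ be the Fisher information of the votes about $\theta$ when $x=\theta\mathbf 1+G$. Then*

$$\limsup_{m,n\to\infty,\ \theta\to0}\ \frac{\mathcal J_{m,n}(\theta)}{mn}\le\frac1{v_*}.$$

*Proof.* Fix a smooth, compactly supported $f$ with $Ef(X)=1$. Put $u_k=f(G_k)-\bar f$, where $\bar f=m^{-1}\sum_kf(G_k)$. The vector field $u$ is tangent to the hyperplane $\mathbf 1^\perp$, on which $G$ is an isotropic Gaussian with variance $\sigma^2$.

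Let $Y=u^\top G/\sigma^2-\operatorname{div}u$, with the divergence taken in that hyperplane. Gaussian integration by parts [12, Section 1.3] gives

$$E[u^\top\nabla p(y\mid x)]=E[Yp(y\mid x)],\qquad EY^2=\sigma^{-2}E\|u\|^2+E\operatorname{tr}[(\nabla u)^2].$$

Here $\nabla u=\Pi\operatorname{diag}(f'(G_k))\Pi$, where $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$. Hence $EY^2\le C_fm$, with $C_f=\kappa\|f\|_\infty^2+\|f'\|_\infty^2$.

Let $S_k=\partial_{x_k}\log p(y\mid x)$. By the first identity, the score of the votes for $\theta$ is

$$E\Big[\sum_kS_k\ \Big|\ y\Big]=E\Big[\sum_k(1+u_k)S_k-Y\ \Big|\ y\Big].$$

Given $G$, the $S_k$ are independent and centered, with variances $n\iota(x_k)$. Conditional Jensen's inequality therefore gives

$$\frac{\mathcal J_{m,n}(\theta)}{mn}\le E\left[(1+f(G_1)-\bar f)^2\,\iota(\theta+G_1)\right]+\frac{C_f}n.$$

As $m\to\infty$, $\bar f\to1$ in probability. This follows from the law of large numbers, because $f$ is Lipschitz, $\sigma^2\to1/\kappa$ and $\bar\zeta\to0$. The function $\iota$ is bounded and continuous, so the right-hand side tends to $E[f(X)^2\iota(X)]$.

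Take $f=(\chi/\iota)/E[\chi(X)/\iota(X)]$ for a smooth cutoff $0\le\chi\le1$. Then $E[f(X)^2\iota(X)]\le1/E[\chi(X)/\iota(X)]$. Letting $\chi\uparrow1$ completes the proof. $\square$

### A.4 Proof of Theorem 2

**Part (i).** Here $\kappa>1$. Lemmas 2 and 3(a), with $A=(\log D)^2$, give $\mathcal E(D)\le D^{-q+o(1)}$ for every $q\in[1,\kappa)$.

For the lower bound, take $m=2$, $h=B$, $n=\lceil2D/B^2\rceil$ and $K=2n$. The signal is $nh^2/m\ge D$, and (5) gives $\mathsf{Err}\ge D^{-\kappa+o(1)}$.

**Part (ii).** Fix $D$. Take $m=n$ and $\theta=\sqrt{D/(mn)}$, so that the signal is $D$. By Cauchy-Schwarz, the total variation distance between the two vote distributions satisfies

$$1-2\,\mathsf{Err}\le\frac12\int_0^\theta\sqrt{\mathcal J_{m,n}(s)}\,ds\le\frac12\left(D\sup_{0\le s\le\theta}\frac{\mathcal J_{m,n}(s)}{mn}\right)^{1/2}.$$

Since $v_*=\infty$, Lemma 5 shows that this tends to zero as $n\to\infty$.

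**Part (iii).** Note that

$$\frac{(1+d)(1-\kappa)}2-d=\frac{1-d}2-\kappa\,\frac{1+d}2=-\frac{d-(1-2\lambda)}{2(1-\lambda)}.\tag{6}$$

The bound in Lemma 3(b) increases with the panel size and decreases with the signal. Apply it with Lemma 2 and $A=(\log K)^2$, and then let $q\uparrow\kappa$. This gives the upper bound with exponent (6).

Suppose $d\ge1-2\lambda$. Take $h=B$, $m=\lfloor\frac B2K^{(1-d)/2}\rfloor$ and $n=\lfloor K/m\rfloor$. For large $K$, the signal $nB^2/m$ is at least $K^d$. The quantity $mn^{-\kappa}$ has exponent (6), which is nonpositive, so (5) gives the matching lower bound.

Suppose $d<1-2\lambda$, and choose $u$ with $\lambda<u<(1-d)/2$. Take $m=\lfloor K^u\rfloor$, $n=\lfloor K/m\rfloor$ and $h=(K^dm/n)^{1/2}$. The signal is $K^d$. Because $d+2u<1$, $h$ tends to zero polynomially in $K$. Because $u>\kappa(1-u)$, $mn^{-\kappa}$ grows polynomially. The right-hand side of (5) therefore tends to one. $\square$

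### A.5 Formal statement and proof of Theorem 1

**Theorem 1** (formal statement). *Consider infinite sequences of raters whose first $K$ members satisfy Assumptions 1 and 2 for every $K$. Write $D_K$ and $\mathsf{Err}_K$ for their signal and error.*

*(i) If $\lambda>1/2$, then for every such sequence, $\mathsf{Err}_K\to0$ if and only if $D_K\to\infty$.*

*(ii) If $\lambda\le1/2$, then for every $\varepsilon>0$ some such sequence has $D_K\to\infty$ and $\mathsf{Err}_K\ge1/2-\varepsilon$ for all $K$.*

*Proof.* Part (i) follows from (1) and Theorem 2(i).

For part (ii), Theorem 2(ii) supplies, for each $\ell\ge1$, a panel with signal at least one whose vote distributions are within $\varepsilon2^{-\ell}$ in total variation. Concatenate these panels, making them independent given the label. Both assumptions are preserved. Signals add across the blocks, and $D_K$ is nondecreasing, so $D_K\to\infty$. Total variation is subadditive over products, so it never exceeds $\varepsilon$. $\square$

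### A.6 Proof of Theorem 3

Lemma 5 at $\theta=0$ gives $e(\lambda)\le1/v_*$. This settles the case $\lambda\le1/2$. Assume now that $\kappa>1$.

**Lower bound on the information.** Take $\mu_0=0$ and $t=0$. The information identity and Lemma 1 give

$$\Delta^\top\mathcal J_R\Delta=E_0[-L_y''(0)]\ge E_0Q.$$

Given $x$, the $W_j$ are independent. The information identity for a single vote gives $E[W_j\mid x]=\iota(x_j)$. In particular $\iota<1$, so $v_*>1$. Put

$$b_j=\frac{a_jW_j}{\iota(x_j)},\qquad\beta=E_0\left[\frac{\operatorname{Var}(W_j\mid x)}{\iota(x_j)^2}\right].$$

The number $\beta$ does not depend on $j$. Conditioning on $x$ gives

$$E_0[b^\top\delta]=D,\qquad E_0[b^\top\Sigma b]=a^\top\Sigma a+\frac\beta\kappa\|a\|^2,\qquad E_0[b^\top Ub]=v_*\|a\|^2.$$

Use the vector $sb$ in the first maximum in (3), with $s=1/(v_*+\beta/\kappa)$:

$$E_0Q\ge2sD-s^2(v_*+\beta/\kappa)D=\frac D{v_*+\beta/\kappa}.$$

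**The remainder.** We have

$$\operatorname{Var}(W_j\mid x_j=u)=\Phi(u)\Phi(-u)\,(w(u)-w(-u))^2.$$

The squared difference is at most $C\min(1,u^2)$, and $\Phi(u)\Phi(-u)\le C\phi(u)/(1+|u|)$. Hence, with absolute constants,

$$\beta\le C\sqrt\kappa\int\frac{\min(1,u^2)}{(1+|u|)^3}\,e^{-(\kappa-1)u^2/2}\,du\le\frac{C'}\kappa.$$

For the last step, the integral is bounded when $\kappa\le2$ and is $O(\kappa^{-3/2})$ when $\kappa\ge2$. Thus $\beta/\kappa\le4C'(1-\lambda)^2$.

**The closed form.** For $\kappa>2$, let $X'\sim\mathcal N(0,1/(\kappa-2))$. Absorbing $\phi^{-2}$ into the Gaussian density gives

$$v_*=2\pi\sqrt{\frac\kappa{\kappa-2}}\;E[\Phi(X')\Phi(-X')]=\sqrt{\frac\kappa{\kappa-2}}\;\arccos\frac1{\kappa-1}.$$

The second equality holds because the expectation is $P(X'+\xi_1>0>X'+\xi_2)$, a bivariate orthant probability with correlation $1/(\kappa-1)$.

The integral defining $v_*$ is analytic in $\kappa>1$. The function $\arccos(u)/\sqrt{1-u}$ continues analytically through $u=1$, where it equals $\sqrt2$, to $\operatorname{arccosh}(u)/\sqrt{u-1}$. Substituting $\kappa=\lambda/(1-\lambda)$ gives $v_*=v(\lambda)$ on the whole range. The two limits in the theorem follow from the formula for $v$. $\square$

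### A.7 Proof of Proposition 1

Rescale $z_j$ by $\Lambda_{jj}^{-1/2}$ instead of $\lambda^{-1/2}$. This leaves $D$ unchanged, and Lemma 2 and (4) still apply.

Represent the $R_0$ component by a standard normal vector $\zeta\in\mathbb R^r$. Given $\zeta$, the variable $x_j$ has variance at most $\eta<1$, and mean at most $B+\|\zeta\|/\sqrt\lambda$ in absolute value. Hence $E_t[\bar U\mid\zeta]\le C_s$ whenever $\|\zeta\|\le s$, with $C_s$ depending only on $s$, $\lambda$, $M$ and $\eta$. By Markov's inequality,

$$2\,\mathsf{Err}\le e^{-A/64}+4r/s^2+4C_sA/D.$$

Let $D\to\infty$, and then let $A,s\to\infty$. $\square$

### A.8 Proof of Proposition 2

The signal is $3\sqrt n$, and $R-\lambda I$ has rank two. Proposition 1 gives $\mathsf{Err}\to0$.

Couple the two classes by using the same $G$ and $\xi$. It suffices to show that every weighted rule makes the same decision in both classes with probability $1-o(1)$, uniformly in the rule. We split the weights into a head and a tail, a standard device for threshold functions [e.g. 15].

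**Coupling.** Let $T=\sum_j\omega_jy_j$. The head consists of the $L$ weights of largest absolute value. Let $\nu$ be the Euclidean norm of the remaining weights, let $\Omega\in\mathbb R^3$ contain their sums within families, and put $s=\max\{\nu,\|\Omega\|\}$.

Given $G$, the votes change between the classes independently, each with probability at most $\theta$. The head therefore changes with probability at most $L\theta$. The change in the tail sum has second moment at most $\theta\nu^2+3\theta^2\|\Omega\|^2\le4\theta s^2$. If $s=0$, we are done.

Otherwise, we claim that for each $\varepsilon>0$ there are $L$ and $\rho>0$, independent of $n$ and of the rule, such that

$$P_0(|T-b|\le\rho s)\le\varepsilon.\tag{7}$$

Given (7), the decisions differ with probability at most $L\theta+4\theta/\rho^2+\varepsilon$, which proves the proposition. To prove (7), take a small $\eta\in(0,1)$ and put $\rho=\eta/(2\sqrt L)$.

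**The case $\nu\ge\eta s$.** Write $\mathcal Q(X;r)=\sup_uP(u\le X\le u+r)$. The Kolmogorov-Rogozin inequality [14] states that, for independent $X_j$ and $0<r_j\le r$,

$$\mathcal Q\Big(\sum_jX_j;\,r\Big)\le Cr\Big(\sum_jr_j^2\,[1-\mathcal Q(X_j;r_j)]\Big)^{-1/2}.$$

Apply it given $G$ to the nonzero terms $\omega_jy_j$, with $r=\nu/\sqrt L\ge2\rho s$ and $r_j=\frac12\min\{|\omega_j|,r\}$. Either every head weight has absolute value at least $r$, or every tail weight has absolute value below $r$. In both cases, $\sum_jr_j^2\ge\nu^2/4$. Hence

$$P_0(|T-b|\le\rho s)\le E\min\left\{1,\ 2C\big[L\,\Phi(-\max_k|G_k|)\big]^{-1/2}\right\}.$$

By dominated convergence, we can choose $L$, independently of $\eta$, so that this is at most $\varepsilon$.

**The case $\nu<\eta s$.** Here $s=\|\Omega\|$. Put $\mathbf p=(\Phi(G_1),\Phi(G_2),\Phi(G_3))$. Let $\psi(r)$ be the supremum, over affine planes, of the probability that $\mathbf p$ lies within distance $r$ of the plane.

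The vector $\mathbf p$ is an analytic function of $G\in\mathbf 1^\perp$. The closure of its range contains $(1,0,0)$, $(0,1,0)$, $(0,0,1)$ and $(1,1,0)$, which are not coplanar. Every plane therefore has probability zero, and compactness gives $\psi(r)\to0$ as $r\to0$.

By Chebyshev's inequality, the tail sum is within $\sqrt\eta\,s$ of $\Omega^\top\mathbf p$ with probability at least $1-\eta$. The head sum takes at most $2^L$ values, and $\rho\le\sqrt\eta$. Hence

$$P_0(|T-b|\le\rho s)\le\eta+2^L\psi(2\sqrt\eta).$$

This is at most $\varepsilon$ for small $\eta$, which proves (7). $\square$

## B Ordinal data and competent raters

In the ordinal model of [3], each rater reports the interval containing its utility, and the lowest finite cut-point is zero.

**Proposition 3.** *Make either or both of the following changes.*

*(a) Raters report ordinal categories, with all finite cut-points in a fixed interval $[0,\bar\tau]$.*

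*(b) All correlations must be positive, and all sensitivities and specificities must lie within a fixed $\varepsilon>0$ of given values $\alpha$ and $\gamma$, where $|\Phi^{-1}(\alpha)|<M$ and $|\Phi^{-1}(\gamma)|<M$.*

*Then the exponents in Theorem 2(i) and (iii) are unchanged. For $0<d<1-2\lambda$, the error $\mathcal E(K^d,K)$ stays bounded away from zero as $K\to\infty$.*

*Proof.* The upper bounds carry over. Merging the categories above zero recovers the binary model, and restricting the panels can only reduce the supremum.

For the lower bounds, fix a small $\eta>0$, and define $\kappa'$ by $1/\kappa'=1/\kappa-\eta$. Take $m$ even, and construct $G$ with $\kappa'$ in place of $\kappa$. Give family $k$ the position

$$x_k=\nu_c+F+(-1)^k(c\theta+G_k).$$

Here $F\sim\mathcal N(0,\eta)$ is independent of $G$, $\nu_1=\Phi^{-1}(\alpha)/\sqrt\lambda$, and $\nu_0=-\Phi^{-1}(\gamma)/\sqrt\lambda$. If only (a) is imposed, take $\nu_0=\nu_1=0$.

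The alternating sum of the positions cancels $\nu_c$, $F$ and $G$, so the signal is at least $mn\theta^2$. Covariances between families are at least $\eta-1/(\kappa'(m-1))$, and $\theta\le B/m$. Both assumptions and restriction (b) therefore hold for large $m$.

The two class densities of $\nu_c+F$ are bounded below on $[-1,1]$ by a positive constant that does not depend on $m$ or $n$. Condition on a value in this interval, and repeat the proof of Lemma 4 for the coordinates $c\theta+G_k$. Call an even family unanimous if all its members report the top category, and an odd family unanimous if all report the bottom category.

The probability of unanimity increases with the family's coordinate. For the family with the largest coordinate in class zero, it is at least $\Phi(G_{\max}-\ell)^n$, where $\ell=1+\bar\tau/\sqrt\lambda$. Taking $T=\ell+\sqrt{2\log n}$ and integrating over $[-1,1]$ gives (5) up to a constant factor, with $\kappa'$ in place of $\kappa$.

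Now use the choices in Appendix A.4, rounding $m$ down to an even integer. For part (i), take instead a large even constant $m$ and $n=\lceil mD/B^2\rceil$. Letting $\eta\downarrow0$ recovers the exponents. When $d<1-2\lambda$, fix $\eta$ small enough that $u>\kappa'(1-u)$. The lower bound then tends to a positive constant. $\square$
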